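\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Acal}{{\mathcal A}}
\newcommand{\Kcal}{{\mathcal K}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\cont}{{\mathfrak c}}
\newcommand{\VC}{\mathrm{VCdim}}
\newcommand{\non}{\mathrm{non}({\mathcal N})}
\newcommand{\cov}{\mathrm{cov}({\mathcal N})}
\newcommand{\Seq}{\mathrm{Seq}}

\title{The Fundamental Theorem of Statistical Learning\\ is Independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The fundamental theorem of statistical learning says that every concept class of finite Vapnik-Chervonenkis dimension is PAC learnable. Its usual proofs need more than the measurability of the individual concepts, and without an extra assumption empirical risk minimization can fail. It is a different question whether \emph{some} learning rule always succeeds. Pestov showed that one does under Martin's axiom.

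We determine exactly when the theorem holds, with no extra assumption, for realizable learning of Lebesgue measurable subsets of $[0,1]$. It holds if and only if some subset of the unit square has all its horizontal sections null and all its vertical sections conull. That is, it holds if and only if the conclusion of Fubini's theorem can fail in the most extreme way. A single class of countable and co-countable sets, constructed in ZFC, decides the matter for all classes. It follows that the theorem can be neither proved nor refuted in ZFC, although the learning rule is allowed to be improper and non-measurable.

We then show that the statement is independent of ZFC already for classes of Borel sets of VC-dimension 1, and that over general measurable spaces it is false in ZFC.
\end{abstract}

\section{Preliminaries: The VC-dimension and PAC learning}

We identify a subset of a domain $\Xcal$ with its indicator function. We write $\lambda$ for Lebesgue measure on $[0,1]$, and $\cont=2^{\aleph_0}$. The words \emph{null} and \emph{conull} refer to $\lambda$ and to its finite or countable powers. Independence statements presuppose that ZFC is consistent.

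\begin{definition}[\cite{VC71}]
A class $H\subseteq 2^{\Xcal}$ \emph{shatters} a finite set $A$ if every subset of $A$ has the form $h\cap A$ with $h\in H$. The supremum of the sizes of the shattered sets is $\VC(H)$.
\end{definition}

\noindent\textbf{The probability setup:} Let $\Sigma$ be a $\sigma$-algebra on $\Xcal$ and let $H\subseteq\Sigma$ be nonempty. For a probability measure $P$ on $\Xcal\times\{0,1\}$ and $h\in\Sigma$, put $L_P(h)=P\{(x,y):h(x)\neq y\}$. We call $P$ \emph{realizable} if $L_P(c)=0$ for some $c\in H$. A \emph{learning rule} is any function
\[\Acal:\bigcup_m(\Xcal\times\{0,1\})^m\to\Sigma .\]
Its outputs need not belong to $H$, and need not depend measurably on the sample.

\begin{definition}\label{def:pac}
$H$ is \emph{PAC learnable} if there is a learning rule $\Acal$ with the following property. For all $\epsilon,\delta\in(0,1)$ there is $m_H(\epsilon,\delta)$ such that, for every $m\geq m_H(\epsilon,\delta)$ and every realizable $P$, some measurable set $G$ of samples satisfies
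\[P^m(G)\geq 1-\delta\qquad\mbox{and}\qquad L_P(\Acal(S))\leq\epsilon\ \mbox{ for all }S\in G.\]
\end{definition}

For $\Xcal=[0,1]$ we follow Ben-David \cite{BD15} and let $\Sigma$ be the Lebesgue $\sigma$-algebra. The other common choice, in which $\Sigma$ consists of the Borel sets, will be called the \emph{Borel convention}. We work in the realizable setting throughout. Our negative results therefore also apply to agnostic learning, while our positive result is claimed only for realizable learning.

If the event that $\Acal$ succeeds is measurable, Definition \ref{def:pac} is the textbook one. In general it asks, as is customary, that failure have small outer probability. It would make little sense to ask only that success have large outer probability. One could then partition $[0,1]$ into $\cont$ Bernstein sets, index them by the Borel sets, and ``learn'' every Borel set under every atomless marginal by outputting the index of the piece that contains the first example.

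We use the following classical result, in two cases where no measurability question arises. Here $\Xcal=[0,1]$, and $C$ is an absolute constant.

\begin{theorem}[$\epsilon$-net theorem \cite{HW87,BEHW89}]\label{thm:net}
Let $D$ be a probability measure and let $\Rcal$ be a family of measurable sets with $\VC(\Rcal)\leq d$. Assume that $\Rcal$ is countable, or that all its members are subsets of one countable set. If $m\geq C(d\log(2/\epsilon)+\log(2/\delta))/\epsilon$, then the event that $m$ independent $D$-random points meet every $R\in\Rcal$ with $D(R)>\epsilon$ is measurable and has probability at least $1-\delta$.
\end{theorem}

\noindent\textbf{Earlier work:} Blumer et al.\ \cite{BEHW89} proved that finite VC-dimension implies PAC learnability for ``well-behaved'' classes; see \cite{KW24} for a study of such assumptions. Under the continuum hypothesis (CH), there is a class of VC-dimension 1 on which uniform convergence and some empirical risk minimizer (ERM) fail \cite{DD80,BEHW89,BD15}. Campos, Fernandes and Rodrigues \cite{CFR26} recently obtained a failing ERM for a class of Borel sets in ZFC alone. Each of these results exhibits one bad learning rule. In the other direction, Pestov \cite{Pes11} proved that under Martin's axiom every class of finite VC-dimension has a good learning rule, which leaves the question of whether the extra axiom is needed. Independence from ZFC is known for other learning models, such as EMX learning \cite{BHMSY19} and deterministic proper learning from positive examples \cite{BMM26}. Our results concern ordinary binary classification with unrestricted learning rules.

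\section{A characterization of when the fundamental theorem holds}

The failure of ERM in \cite{BD15} is traced there to a set of the following kind, first constructed by Sierpi\'nski \cite{Sie20}. The two iterated integrals of its indicator function are $0$ and $1$.

\begin{definition}
A set $E\subseteq[0,1]^2$ is an \emph{anti-Fubini set} if $\{x:(x,y)\in E\}$ is null for every $y$, and $\{y:(x,y)\in E\}$ is conull for every $x$.
\end{definition}

The next two claims are well known (see \cite{Fri80,Fre86,Shi90}). As usual, $\non$ is the least size of a non-null subset of $[0,1]$, and $\cov$ is the least number of null sets that cover $[0,1]$.

\begin{claim}\label{cl:system}
An anti-Fubini set exists if and only if there are null sets $N_x$, $x\in[0,1]$, such that
\begin{equation}\label{eq:comp}
x\in N_y\quad\mbox{or}\quad y\in N_x\qquad\mbox{for all }x,y\in[0,1].
\end{equation}
\end{claim}

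\begin{proof}
Given $E$, let $N_x=\{z:(z,x)\in E\}\cup\{z:(x,z)\notin E\}$. Given the sets $N_x$, let $E=\{(x,y):x\in N_y\}$.
\end{proof}

\begin{claim}\label{cl:indep}
Under CH there is an anti-Fubini set. If $\non<\cov$ there is none.
\end{claim}

\begin{proof}
Under CH, well order $[0,1]$ in type $\omega_1$ and let $N_x$ consist of $x$ and its predecessors. Now assume that $\non<\cov$ and that (\ref{eq:comp}) holds. Take a non-null set $Y$ of size $\non$ and a point $x\notin\bigcup_{y\in Y}N_y$. Then $Y\subseteq N_x$, a contradiction.
\end{proof}

In Section \ref{sec:partition} we construct, in ZFC, a partition $\Kcal$ of $[0,1]$ into countable sets. Let
\[H^\star=\Kcal\cup\{[0,1]\setminus K:K\in\Kcal\}.\]
Note that $\VC(H^\star)\leq3$. No concept separates two points of the same piece, and no concept contains exactly two out of four points from different pieces.

\begin{theorem}\label{thm:main}
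The following statements are equivalent in ZFC:
\begin{enumerate}
\item Every class of Lebesgue measurable subsets of $[0,1]$ of finite VC-dimension is PAC learnable.
\item The class $H^\star$ is PAC learnable.
\item There is an anti-Fubini set.
\end{enumerate}
When they hold, every such class of VC-dimension $d$ is learnable from $O\big((d\log(2/\epsilon)+\log(2/\delta))/\epsilon\big)$ examples. The implication from 2 to 3 also holds under the Borel convention.
\end{theorem}

Clearly 1 implies 2. We prove that 2 implies 3 in Section \ref{sec:negative}, and that 3 implies 1 in Section \ref{sec:positive}.

\begin{corollary}\label{cor:indep}
Under either convention, each of the statements ``every class of Borel subsets of $[0,1]$ of finite VC-dimension is PAC learnable'' and ``$H^\star$ is PAC learnable'' is independent of ZFC.
\end{corollary}

\begin{proof}
Adding $\aleph_2$ random reals to a model of CH gives $\non=\aleph_1<\aleph_2=\cov$ \cite{BJ95}. In that model both statements fail, by Claim \ref{cl:indep} and Theorem \ref{thm:main}.

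Under CH both statements hold. For the Lebesgue $\sigma$-algebra this follows from the same two results. For the Borel convention we recall Pestov's argument \cite{Pes11}. A class of Borel sets can be well ordered in type at most $\omega_1$. Output the first concept consistent with the sample. For a fixed target $c$, the output is $c$ or one of its countably many predecessors, so Theorem \ref{thm:net} applies to the possible error sets.
\end{proof}

\subsection{A partition of the interval into countable sets}\label{sec:partition}

We want a partition with so many sequences lying inside single pieces that every real number can be transformed into such a sequence by one of countably many measure preserving maps. We begin with the maps.

\begin{lemma}\label{lem:maps}
There are Borel maps $\phi_{n,i}:[0,1]\to[0,1]$, for $n,i\in\N$, such that:
\begin{itemize}
\item[(a)] For every $n$, the map $\phi_n=(\phi_{n,i})_{i\in\N}$ carries $\lambda$ to $\lambda^{\N}$.
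\item[(b)] If $n\neq n'$, then for all $i,i'$ the map $x\mapsto(\phi_{n,i}(x),\phi_{n',i'}(x))$ is injective.
\end{itemize}
\end{lemma}

\begin{proof}
There is a Borel isomorphism between $\{0,1\}^\N$ and $[0,1]$ that carries the fair coin measure to $\lambda$, so we may work with bit sequences $x=(x_e)_{e\in\N}$. Let $T$ be the set of tuples $\tau=(n,i,n',i',e)\in\N^5$ with $n\neq n'$. Fix an injection $u:T\to\N$ such that $u(\tau)$ is larger than the last entry of $\tau$.

Think of an array with cells $(n,i)$. Each $\tau=(n,i,n',i',e)$ puts the bit $x_{u(\tau)}$ into cell $(n,i)$, and the bit $x_{u(\tau)}\oplus x_e$ into cell $(n',i')$. Every cell receives infinitely many bits. Let $\phi_{n,i}(x)$ list the bits of cell $(n,i)$ in increasing order of $u(\tau)$.

Each $\tau$ puts at most one bit into a given row, and that bit is uniform conditionally on $(x_j)_{j<u(\tau)}$. Since $u$ is injective, the bits of a row are independent and uniform. This proves (a). Given two cells in different rows, we recover $x_e$ by adding the two bits put there by $(n,i,n',i',e)$. This proves (b).
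\end{proof}

We call the sequence $\phi_n(x)$ the $n$-th \emph{row} of $x$, and the numbers $\phi_{n,i}(x)$ the \emph{entries} of $x$. The next proof adapts the induction by which Davies covered the plane with countably many curves \cite{Dav63}.

\begin{lemma}\label{lem:partition}
There is a partition $\Kcal$ of $[0,1]$ into countable sets such that every $x\in[0,1]$ has a row all of whose entries belong to one member of $\Kcal$.
\end{lemma}

\begin{proof}
Say that a set $M\subseteq[0,1]$ \emph{captures} $x$ if it contains all the entries of $x$. Call $M$ \emph{saturated} if it captures every $x$ that has entries in $M$ in two different rows. Thus,
\begin{equation}\label{eq:onerow}
\mbox{a saturated set that does not capture $x$ meets at most one row of $x$.}
\end{equation}
The sets $\emptyset$ and $[0,1]$ are saturated, and so are intersections of saturated sets and unions of chains of saturated sets. The smallest saturated superset of a set $Y$ is reached in $\omega$ steps, each adding the entries of all those $x$ that have two rows meeting the current set. By Lemma \ref{lem:maps}(b), such an $x$ is determined by two members of the current set and their positions. Hence this superset has size at most $\max(|Y|,\aleph_0)$.

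We prove the following by induction on $|M|$, for all finite $k\geq 0$ at once.
\begin{quote}
If $M,M_1,\ldots,M_k$ are saturated, then $M\setminus(M_1\cup\dots\cup M_k)$ has a partition into countable sets such that every $x$ that is captured by $M$, but by no $M_j$, has a row inside one piece.
\end{quote}
The lemma is the case $M=[0,1]$, $k=0$.

If $M$ is countable, use at most one piece. By (\ref{eq:onerow}), at most $k$ rows of such an $x$ meet $M_1\cup\dots\cup M_k$, and any other row will do.

Suppose that $\kappa=|M|$ is uncountable, and write $M=\{y_\eta:\eta<\kappa\}$. For $\xi<\kappa$, let $M^\xi$ be the smallest saturated set containing $\{y_\eta:\eta<\xi\}$. These sets have size less than $\kappa$, increase continuously, start with $M^0=\emptyset$, and have union $M$. For each $\xi$, apply the induction hypothesis to $M^{\xi+1}$ and the list $M_1,\ldots,M_k,M^\xi$. Together, the resulting partitions form a partition of $M\setminus(M_1\cup\dots\cup M_k)$.

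Let $x$ be captured by $M$ and by no $M_j$. A saturated set captures $x$ exactly when it contains both $\phi_{0,0}(x)$ and $\phi_{1,0}(x)$. So, by continuity, there is a $\xi$ such that $M^{\xi+1}$ captures $x$ and $M^\xi$ does not. The partition chosen for this $\xi$ has a piece containing a row of $x$.
\end{proof}

Any partition with this property may be used in the definition of $H^\star$.

\subsection{From a learning rule to an anti-Fubini set}\label{sec:negative}

Consider two learning problems. In the first, the positive examples come from a large finite set and the negative ones from $\lambda$. In the second the roles are reversed. A learner must output a set of small measure in the first problem, and of large measure in the second. It therefore has to take a side on samples in which both labels come from finite sets, and we will read (\ref{eq:comp}) off its choices.

For a class $H$ over $[0,1]$, let $\Seq_0(H)\subseteq[0,1]^\N$ be the set of sequences whose range is contained in some null member of $H$. Let $\Seq_1(H)$ be the set of sequences whose range is disjoint from some conull member of $H$. The last step of the following proof uses the law of large numbers as it is used in proofs of strong Fubini theorems, cf.\ \cite{Fre86,Shi90}.

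\begin{lemma}\label{lem:null}
Assume that $H$ is PAC learnable, under either convention. Then there are null sets $Z_a\subseteq[0,1]^\N$ for $a\in\Seq_0(H)$, and $Z'_b\subseteq[0,1]^\N$ for $b\in\Seq_1(H)$, such that for all such $a$ and $b$,
\[b\in Z_a\quad\mbox{or}\quad a\in Z'_b .\]
\end{lemma}

\begin{proof}
Let $\Acal$ learn $H$, let $m\geq\max(1,m_H(1/5,1/3))$, and put $k=10m^2$. For $s\in[0,1]^k$, let $\mu_s$ be the distribution of a uniformly chosen coordinate of $s$. For probability measures $\mu,\nu$, let $\langle\mu,\nu\rangle$ be the distribution that draws a fair label $y$, and then draws $x$ from $\mu$ if $y=1$ and from $\nu$ if $y=0$.

\medskip\noindent\textbf{The two kinds of good samples.}
Suppose that the coordinates of $s\in[0,1]^k$ lie in a null member of $H$. Then $P=\langle\mu_s,\lambda\rangle$ is realizable, and $L_P(h)\geq\lambda(h)/2$ for every measurable $h$. So there is a measurable set $G_s$ of samples with
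\[\langle\mu_s,\lambda\rangle^m(G_s)\geq 2/3\qquad\mbox{and}\qquad\lambda(\Acal(S))\leq 2/5\ \mbox{ for all }S\in G_s.\]
Since $\mu_s$ has finite support, every measurable set of samples belongs to the completion of the Borel sets under $P^m$. Passing to a subset, we may assume that $G_s$ is Borel.

In the same way, if the coordinates of $r\in[0,1]^k$ lie outside a conull member of $H$, there is a Borel set $G'_r$ with
\[\langle\lambda,\mu_r\rangle^m(G'_r)\geq 2/3\qquad\mbox{and}\qquad\lambda(\Acal(S))\geq 3/5\ \mbox{ for all }S\in G'_r.\]
For $s$ and $r$ of these two kinds, define functions on all of $[0,1]^k$ by
\[f_s(t)=\langle\mu_s,\mu_t\rangle^m(G_s),\qquad g_r(t)=\langle\mu_t,\mu_r\rangle^m(G'_r).\]
They are Borel, being finite averages of indicators of Borel sets. The sets $G_s$ and $G'_r$ are disjoint, so
\begin{equation}\label{eq:disjoint}
f_s(r)+g_r(s)\leq 1 .
\end{equation}

\noindent\textbf{Averaging.}
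Draw $t$ from $\lambda^k$, and generate a sample from $\langle\mu_s,\mu_t\rangle^m$ as follows. Independently draw fair labels $y_i$, points $z_i\sim\mu_s$, and uniform indices $j_i\in\{1,\ldots,k\}$, for $i=1,\ldots,m$. The $i$-th example is $(z_i,1)$ if $y_i=1$, and $(t_{j_i},0)$ otherwise. The indices are distinct with probability at least $1-m^2/k=9/10$. Conditionally on that event, the sample has distribution $\langle\mu_s,\lambda\rangle^m$. This, and the symmetric argument, give
\begin{equation}\label{eq:means}
\int f_s\,d\lambda^k\geq 3/5,\qquad\int g_r\,d\lambda^k\geq3/5 .
\end{equation}

\noindent\textbf{The null sets.}
For any $w\in[0,1]^\N$, let $w[1],w[2],\ldots\in[0,1]^k$ be its consecutive blocks of length $k$. For $a\in\Seq_0(H)$, put
\[F_a(t)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n f_{a[i]}(t).\]
By (\ref{eq:means}) and the reverse Fatou lemma, $\int F_a\,d\lambda^k\geq3/5$. Hence $\{t:F_a(t)>1/2\}$ has positive measure, and the set
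\[Z_a=\{w: F_a(w[j])\leq1/2\mbox{ for all }j\}\]
is null. For $b\in\Seq_1(H)$, put
\[Z'_b=\Big\{w:\ \liminf_{n\to\infty}\frac1n\sum_{i=1}^n g_{b[j]}(w[i])<3/5\ \mbox{ for some }j\Big\}.\]
This set is null by (\ref{eq:means}) and the strong law of large numbers.

Finally, let $a\in\Seq_0(H)$ and $b\in\Seq_1(H)$, and suppose that $a\notin Z'_b$. Averaging (\ref{eq:disjoint}) over $s=a[1],\ldots,a[n]$, with $r=b[j]$, gives $F_a(b[j])\leq2/5$ for every $j$. So $b\in Z_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, 2 implies 3]
Apply Lemma \ref{lem:null} to $H^\star$. For each $x\in[0,1]$, use Lemma \ref{lem:partition} to choose a row $a(x)$ of $x$ that lies inside one member of $\Kcal$. Then $a(x)\in\Seq_0(H^\star)\cap\Seq_1(H^\star)$. Define
\[N_x=\bigcup_{n\in\N}\phi_n^{-1}\big(Z_{a(x)}\cup Z'_{a(x)}\big).\]
By Lemma \ref{lem:maps}(a), $N_x$ is null. For any $x$ and $y$, either $a(y)\in Z_{a(x)}$, and then $y\in N_x$, or $a(x)\in Z'_{a(y)}$, and then $x\in N_y$. Thus (\ref{eq:comp}) holds, and Claim \ref{cl:system} applies.
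\end{proof}

\subsection{From an anti-Fubini set to a learning rule}\label{sec:positive}

We first identify the marginals that have to be handled. We use a standard fact about real-valued measurable cardinals \cite[\S544]{Fremlin}: if some set carries an atomless probability measure defined on all its subsets, then $\non=\aleph_1<\cov$.

\begin{claim}\label{cl:marginal}
Assume that there is an anti-Fubini set. Then for every probability measure $D$ on the Lebesgue $\sigma$-algebra of $[0,1]$ there is a countable set $Q$ such that $D(Z\setminus Q)=0$ for every null set $Z$.
\end{claim}

\begin{proof}
Let $Q$ be the set of points of positive $D$-measure, and suppose that $D(Z\setminus Q)>0$ for a null set $Z$. The normalized restriction of $D$ to $Z\setminus Q$ is defined on all subsets of $Z\setminus Q$. It is atomless, because $t\mapsto D(B\cap[0,t])$ is continuous for every $B\subseteq Z\setminus Q$. So $\non<\cov$, contradicting Claim \ref{cl:indep}.
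\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, 3 implies 1]
Fix null sets $N_x$ satisfying (\ref{eq:comp}), and a class $H$ of VC-dimension $d$. Since $L^1(\lambda)$ is separable, $H$ has a countable subclass $H_0$ that is dense in it for the distance $\lambda(h\triangle h')$.

\medskip\noindent\textbf{The learning rule.}
Let $S=((x_1,y_1),\ldots,(x_m,y_m))$. Call a set $I\subseteq\{1,\ldots,m\}$ \emph{upper} if $x_i\notin N_{x_j}$ whenever $i\in I$ and $j\notin I$. The empty set is upper. The upper sets are linearly ordered by inclusion, since indices $i\in I\setminus J$ and $j\in J\setminus I$ would violate (\ref{eq:comp}). If no member of $H$ is consistent with $S$, output $\emptyset$. Otherwise proceed as follows.
\begin{quote}
Choose $h\in H$ consistent with $S$. Let $I$ be the largest upper set for which some member of $H_0$ is consistent with $((x_i,y_i))_{i\in I}$, and choose such a member $g$. With $N_S=N_{x_1}\cup\dots\cup N_{x_m}$, output
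\[\Acal(S)=(h\cap N_S)\cup(g\setminus N_S).\]
\end{quote}

\noindent\textbf{The analysis.}
Let $P$ be realizable by $c\in H$, let $D$ be its marginal, and let $Q$ be as in Claim \ref{cl:marginal}. The set $\Acal(S)\triangle c$ is contained in
\[\big((h\triangle c)\cap Q\big)\ \cup\ \big((g\triangle c)\setminus Q\big)\ \cup\ (Q\setminus N_S)\ \cup\ (N_S\setminus Q).\]
The last set has $D$-measure zero. We show that, for $m$ of the stated order, each of the other three has $D$-measure at most $\epsilon/3$ on a measurable event of probability at least $1-\delta/3$. We may assume that $y_i=c(x_i)$ for all $i$.

\medskip\noindent\emph{The first set.}
The family $\{(h'\triangle c)\cap Q:h'\in H\}$ has VC-dimension at most $d$ and consists of subsets of $Q$. The sample misses $(h\triangle c)\cap Q$, so Theorem \ref{thm:net} gives the bound.

\medskip\noindent\emph{The second set.}
Choose $g_n\in H_0$ with $\sum_n\lambda(g_n\triangle c)<\infty$. By the Borel-Cantelli lemma, the set
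\[Z=\{x:g_n(x)\neq c(x)\mbox{ for infinitely many }n\}\ \cup\ \bigcup_{q\in Q}N_q\]
is null. Hence, with probability one, no sample point lies in $Z\setminus Q$. On that event, the set $I^*=\{i:x_i\notin Q\}$ is upper, and for large $n$ the concept $g_n$ is consistent with the examples indexed by $I^*$. Therefore $I\supseteq I^*$, which means that the sample misses $(g\triangle c)\setminus Q$. Now apply Theorem \ref{thm:net} to the countable family $\{(g'\triangle c)\setminus Q:g'\in H_0\}$, whose VC-dimension is at most $d$.

\medskip\noindent\emph{The third set.}
Let $t=\lceil6/\epsilon\rceil$ and define
\[U(x_1,\ldots,x_t)=D\Big(Q\setminus\bigcup\{N_{x_i}: i\leq t,\ x_i\in Q\}\Big).\]
This function is measurable, because $Q$ is countable. Draw $x_0,\ldots,x_t$ independently from $D$. By (\ref{eq:comp}), at most one index $i$ has the property that $x_i\in Q$ and $x_i\notin N_{x_j}$ for every $j\neq i$ with $x_j\in Q$. The expectation of $U$ is the probability that the index $0$ has this property, so by symmetry it is at most $1/(t+1)\leq\epsilon/6$. By Markov's inequality, $U\leq\epsilon/3$ with probability at least $1/2$. If the sample contains $\lceil\log_2(3/\delta)\rceil$ disjoint blocks of length $t$, then with probability at least $1-\delta/3$ one of them has $U\leq\epsilon/3$. In that case $D(Q\setminus N_S)\leq\epsilon/3$.
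\end{proof}

\section{Every learning rule may fail on a class of VCdim 1}

A class with at least two members that is linearly ordered by inclusion has VC-dimension 1. We call such a class a \emph{chain}. The class on which ERM fails in \cite{BD15} is a chain. We now show that a chain can defeat all learning rules.

\subsection{A chain of Borel sets}

\begin{theorem}\label{thm:chain}
It is consistent with ZFC that some chain of Borel subsets of $[0,1]$ is not PAC learnable, under either convention. Hence the statement ``every class of Borel subsets of $[0,1]$ of VC-dimension 1 is PAC learnable'' is independent of ZFC.
\end{theorem}

\begin{proof}
The quoted statement holds under CH, as shown in the proof of Corollary \ref{cor:indep}. It remains to find a model with a non-learnable chain. Write $W=[0,1]^\N$.

Start with a model $V$ of Martin's axiom and $\cont=\aleph_2$. In $V$, the union of $\aleph_1$ null sets is null. List the null Borel subsets of $W$ as $(Y_\beta)_{\beta<\omega_2}$, and choose $b_\beta\in W\setminus\bigcup_{\xi\leq\beta}Y_\xi$. Thus every null set of $V$ contains $b_\beta$ only for a bounded set of $\beta<\omega_2$. By recursion, also choose null Borel sets $B_\beta\subseteq[0,1]$ such that $B_\beta$ contains the range of $b_\beta$ and all the sets $B_\xi$, $\xi<\beta$.

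Now force with the measure algebra of $W^{\omega_1}$, obtaining a generic sequence $(a_\alpha)_{\alpha<\omega_1}$ of members of $W$. For $J\subseteq\omega_1$, write $a_J=(a_\alpha)_{\alpha\in J}$. Borel sets of $V$ are reinterpreted in the extension through their codes. We use the following standard properties of this forcing \cite[Chapter 3]{BJ95}.
\begin{itemize}
\item[(i)] Cardinals and cofinalities are preserved, as are inclusions between Borel sets and their measures.
\item[(ii)] For countable $J\in V$, the point $a_J$ avoids every null Borel subset of $W^J$ coded in $V$.
\item[(iii)] Every null set $Z\subseteq W$ of the extension is contained in $\{w:(a_J,w)\in E\}$, for some countable $J\in V$ and some null Borel set $E\subseteq W^J\times W$ coded in $V$.
\end{itemize}

Let $Z$, $J$ and $E$ be as in (iii). For $\alpha\notin J$, property (ii), applied to $J\cup\{\alpha\}$, shows that $a_\alpha\notin Z$. So $\{a_\alpha:\alpha<\omega_1\}$ is not null. Next, by Fubini's theorem in $V$, the set $\{v:(v,w)\in E\}$ is null for almost every $w$. It is therefore null for $w=b_\beta$, for all sufficiently large $\beta$. By (ii), $b_\beta\notin Z$ for all these $\beta$. Since $\omega_2$ is regular, $\{b_\beta:\beta<\omega_2\}$ cannot be covered by $\aleph_1$ null sets of the extension.

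In the extension, let $A_\alpha$ be the union of the ranges of $a_\xi$, $\xi\leq\alpha$. It is countable, and by (ii) it is disjoint from every $B_\beta$. Hence
\[H=\{A_\alpha:\alpha<\omega_1\}\cup\{[0,1]\setminus B_\beta:\beta<\omega_2\}\]
is a chain of Borel sets, with $a_\alpha\in\Seq_0(H)$ and $b_\beta\in\Seq_1(H)$ for all $\alpha$ and $\beta$.

Suppose that $H$ is PAC learnable, and take the null sets of Lemma \ref{lem:null}. Choose $\beta$ with $b_\beta\notin\bigcup_{\alpha<\omega_1}Z_{a_\alpha}$. Then the null set $Z'_{b_\beta}$ contains every $a_\alpha$, a contradiction.
\end{proof}

\subsection{A chain in a general measurable space}

If the $\sigma$-algebra is arbitrary, no additional axiom is needed. The failure then occurs on every sample, so it does not depend on how probabilities of non-measurable events are interpreted.

\begin{theorem}\label{thm:abstract}
In ZFC, there are a measurable space $(\Xcal,\Sigma)$ with $|\Xcal|=\cont$ and a chain $H\subseteq\Sigma$ with the following property. For every learning rule $\Acal$ there is a realizable $P$ such that $L_P(\Acal(S))=1/2$ for every finite sample $S$.
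\end{theorem}

\begin{proof}
Let $\kappa\leq\cont$ be the least cardinal with $2^\kappa>\cont$, and let $\Xcal$ be the set of binary sequences of length less than $\kappa$. Then $|\Xcal|=\cont$. The cofinality of $\kappa$ is uncountable. Otherwise every $g\in\{0,1\}^\kappa$ would be determined by countably many members of $\Xcal$, giving $2^\kappa\leq\cont^{\aleph_0}=\cont$.

Compare sequences lexicographically, after appending the symbol $1/2$ to each member of $\Xcal$. For $g\in\{0,1\}^\kappa$, let $h_g=\{x\in\Xcal:x<g\}$. These sets form a chain $H$. Let $\Sigma$ be the $\sigma$-algebra that they generate.

Call $g$ \emph{balanced} if both digits occur in it unboundedly often. Only $\cont$ sequences are not balanced. For a balanced $g$ and $y\in\{0,1\}$, let $T_y$ be the set of initial segments $g|_\xi$ with $g(\xi)=y$, ordered by length. The concept $h_g$ is constantly $y$ on $T_y$. For $g'\neq g$, the concept $h_{g'}$ is constant on all sufficiently long initial segments of $g$.

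Because the cofinality of $\kappa$ is uncountable, the sets that are eventually constant on $T_y$ form a $\sigma$-algebra, and the eventual value is a countably additive probability measure $\nu_y$ on it. This $\sigma$-algebra contains $H$, and hence $\Sigma$. So $P_g=\langle\nu_1,\nu_0\rangle$, in the notation of Lemma \ref{lem:null}, is a distribution realizable by $h_g$.

Every $B\in\Sigma$ belongs to the $\sigma$-algebra generated by countably many concepts $h_{g'}$. If $g$ is none of these $g'$, then $B$ is eventually constant on $T_0\cup T_1$, and so $L_{P_g}(B)=1/2$. A learning rule has at most $\cont$ outputs, and each of them excludes only countably many $g$. Since $2^\kappa>\cont$, some balanced $g$ is not excluded, and $P=P_g$ is as required.
\end{proof}

How do these results fit with the example of \cite{BD15}? There, an anti-Fubini set breaks the double sample argument, and with it one particular ERM rule. Theorem \ref{thm:main} shows that such a set is also exactly what an unrestricted learner needs. The set ranks the examples so that those drawn from the continuous part of the marginal lie above those drawn from its atoms. A class can fail to be learnable only in a universe where no such ranking exists.

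We have not determined the exact strength of the fundamental theorem under the Borel convention, where singular continuous marginals are allowed. There it follows from Martin's axiom \cite{Pes11}, and by Theorem \ref{thm:main} it implies that an anti-Fubini set exists. We do not know whether the latter condition is also sufficient.

\begin{thebibliography}{99}

\bibitem{VC71} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16, 1971.

\bibitem{BD15} S. Ben-David. 2 notes on classes with Vapnik-Chervonenkis dimension 1. arXiv:1507.05307, 2015.

\bibitem{HW87} D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete and Computational Geometry}, 2, 1987.

\bibitem{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

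\bibitem{KW24} L. S. Krapp and L. Wirth. Measurability in the fundamental theorem of statistical learning. Preprint, 2024.

\bibitem{DD80} M. Durst and R. M. Dudley. Empirical processes, Vapnik-Chervonenkis classes and Poisson processes. \emph{Probability and Mathematical Statistics}, 1, 1980.

\bibitem{CFR26} M. J. de Arruda Campos, G. Fernandes and V. de Oliveira Rodrigues. A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC. arXiv:2608.30246, 2026.

\bibitem{Pes11} V. Pestov. PAC learnability versus VC dimension: a footnote to a basic result of statistical learning. In \emph{Proceedings of the International Joint Conference on Neural Networks}, 2011.

\bibitem{BHMSY19} S. Ben-David, P. Hrube\v{s}, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 1, 2019.

\bibitem{BMM26} S. Ben-David, F. Mansouri and A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

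\bibitem{Sie20} W. Sierpi\'nski. Sur les rapports entre l'existence des int\'egrales $\int_0^1f(x,y)dx$, $\int_0^1f(x,y)dy$ et $\int_0^1dx\int_0^1f(x,y)dy$. \emph{Fundamenta Mathematicae}, 1, 1920.

\bibitem{Fri80} H. Friedman. A consistent Fubini-Tonelli theorem for nonmeasurable functions. \emph{Illinois Journal of Mathematics}, 24, 1980.

\bibitem{Fre86} C. Freiling. Axioms of symmetry: throwing darts at the real number line. \emph{Journal of Symbolic Logic}, 51, 1986.

\bibitem{Shi90} J. Shipman. Cardinal conditions for strong Fubini theorems. \emph{Transactions of the American Mathematical Society}, 321, 1990.

\bibitem{BJ95} T. Bartoszy\'nski and H. Judah. \emph{Set Theory: On the Structure of the Real Line}. A K Peters, 1995.

\bibitem{Dav63} R. O. Davies. Covering the plane with denumerably many curves. \emph{Journal of the London Mathematical Society}, 38, 1963.

\bibitem{Fremlin} D. H. Fremlin. \emph{Measure Theory, Volume 5: Set-theoretic Measure Theory}. Torres Fremlin, 2008.

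\end{thebibliography}

\end{document}
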